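\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\fool}{fool}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{Fooling Sets and Matroid Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Khoshkhah and Theis proved that fooling sets for the Spanning Tree polytope of a complete graph are at most linear in the number of edges.  We ask how far this extends to the base polytope of an arbitrary matroid with $m$ elements and rank~$r$.

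  We construct matroids, which can be taken binary or transversal, with fooling sets of size $(m/2)^{5/4}$.  For every $\varepsilon>0$, the linear bound still fails by a power of~$m$ for some matroids with $m\ge r^{3/2-\varepsilon}$.  In the other direction, every fooling set for every matroid has size $O(m+(mr)^{2/3})$.  This lowers the known bound $O(m^2)$ to $O(m^{4/3})$, and it extends the theorem of Khoshkhah and Theis to all matroids with $m=\Omega(r^2)$.  The exact exponents remain open.
  \par\medskip
  \textbf{Keywords:} Matroid Polytopes, Fooling Sets, Extended Formulations.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $M$ be a matroid of rank~$r$ on a set $E$ of $m$ elements.  Its \textit{base polytope} $P(M)\subset\RR^E$ is the convex hull of the characteristic vectors $\chi^B$ of the bases.  Writing $x(S):=\sum_{e\in S}x_e$, Edmonds' description of it (see~\cite{Schrijver}) reads
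\begin{align*}
  x(E) &= r, &&\\
  x(S) &\le \rk(S) &&\forall S\subset E,\\
  x_e  &\ge 0      &&\forall e\in E.
\end{align*}
For the graphic matroid of the complete graph $K_n$, where $m=\binom n2$ and $r=n-1$, this is the Spanning Tree polytope.

A \textit{fooling set of size~$N$} for a polytope~$P$ consists of affine functions $h_1,\dots,h_N$, nonnegative on~$P$, and vertices $v_1,\dots,v_N$ of~$P$, such that
\[
  h_i(v_i)>0 \quad\text{for all } i,
  \qquad\text{and}\qquad
  h_i(v_j)\,h_j(v_i)=0 \quad\text{for all } i\ne j.
\]
We denote the largest size by $\fool(P)$.  For $\dim P\ge1$, this number is a lower bound on the extension complexity $\xc(P)$, the least number of inequalities in an extended formulation \cite{Yannakakis,FKPT}.  It does not change if the $h_i$ are required to define facets, since a face which misses $v_i$ lies in a facet which misses~$v_i$.

In general, $\fool(P)$ lies between $\dim P$ and $(\dim P+1)^2$, see~\cite{FKPT}.  Khoshkhah and Theis~\cite{KT1} showed that the Spanning Tree polytope is at the lower end of this range: its fooling sets have size $O(n^2)$.  The stronger rectangle covering bound has since been found to be $\Theta(n^2\log n)$ for that polytope \cite{KT2,PP}.  For general matroids, Rothvo\ss~\cite{Rothvoss} proved that the extension complexity can be exponential.  On the other hand, Kaibel, Lee, Walter and Weltge \cite[Proposition~2]{KLWW} showed that the rectangle covering bound, and with it every fooling set, is $O(m^2)$.  We know of no better upper bound on fooling sets for matroids in the literature, and of no example exceeding $m$ by a power of~$m$.  This leaves the possibility that the theorem of~\cite{KT1} is a case of a linear bound for all matroids.

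We show that it is not.

\begin{theorem}\label{thm:lower}
  For every odd prime power~$q$ there is a matroid~$M$ with $m=2q^4$ elements and rank $m/2$ such that
  \[
    \fool(P(M)) \ge (m/2)^{5/4}.
  \]
  The matroid can be chosen to be representable over any prescribed field.  Alternatively, it can be chosen to be transversal, with $\xc(P(M))\le (m/2)^{5/4}+m$.
\end{theorem}

For these transversal matroids, then, a fooling set determines the extension complexity up to a factor $1+o(1)$, although that number is polynomially larger than the dimension.

The matroid of $K_n$ has many elements for its rank, and those of Theorem~\ref{thm:lower} have few.  But there are much denser examples.

\begin{theorem}\label{thm:dense}
  For every $\varepsilon>0$ there are a $\delta>0$ and arbitrarily large matroids~$M$ with
  \[
    m\ge r^{3/2-\varepsilon} \qquad\text{and}\qquad \fool(P(M))\ge m^{1+\delta}.
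  \]
  They can be chosen to be representable over any prescribed field, or to be transversal.
\end{theorem}

Our third result limits all examples of this kind.

\begin{theorem}\label{thm:upper}
  Every matroid~$M$ with $m$ elements and rank~$r$ satisfies
  \[
    \fool(P(M)) \le 2m + 10\bigl(r(m-r)\bigr)^{2/3} + 1.
  \]
\end{theorem}

The right hand side is always $O(m^{4/3})$, and it is $O(m)$ if $m=\Omega(r^2)$.  In particular, the $O(n^2)$ bound for spanning trees follows from the size and the rank of the matroid alone.  By Theorem~\ref{thm:dense}, the exponent~$2$ in the condition $m=\Omega(r^2)$ cannot be replaced by anything below~$3/2$.

All three proofs go through the edge vs.\ stable set matrix of a bipartite graph.  Its fooling sets were studied by Aprile, Faenza, Fiorini, Huynh and Macchia \cite[Theorem~4]{AFFHM}, who showed that every $3$-regular bipartite graph without $4$-cycles has a fooling set which uses all edges.  We find $n$-node bipartite graphs with $(n/2)^{5/4}$ edges which have this property, and we show that it forces $O(n^{4/3})$ edges.

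\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:dense}}\label{sec:lower}
We first pass from matroids to graphs.  Let $G$ be a bipartite graph with sides $A$ and~$B$.  Edges are regarded as pairs of nodes and written $ab$ with $a\in A$, $b\in B$.  The set of neighbors of a node~$v$ is~$\Gamma(v)$.

\begin{definition}[cf.~\cite{AFFHM}]\label{def:graphfool}
  A \textit{fooling set of~$G$} is a set $F$ of edges, together with a stable set $I_e$ for each $e\in F$, such that
  \begin{enumerate}
  \item[(a)] $I_e\cap e=\emptyset$ for all $e\in F$; and
  \item[(b)] for distinct $e,f\in F$, we have $I_e\cap f\ne\emptyset$ or $I_f\cap e\ne\emptyset$.
  \end{enumerate}
  Its size is $\abs F$.
\end{definition}

The \textit{fundamental graph} of a basis~$B$ of a matroid has the sides $A:=E\setminus B$ and~$B$, and $ab$ is an edge if $B-b+a$ is a basis.  Equivalently, $\{a\}\cup\Gamma(a)$ is the unique circuit in $B+a$.

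\begin{lemma}\label{lem:up}
  If a fundamental graph of~$M$ has a fooling set of size~$N$, then so has $P(M)$.
\end{lemma}
\begin{proof}
  For a stable set~$I$, let $S:=(A\cap I)\cup(B\setminus I)$.  Every $a\in A\cap I$ has $\Gamma(a)\subseteq B\setminus I$, so it is spanned by $B\setminus I$.  Hence $\rk(S)=\abs{B\setminus I}$, and the function $h_I(x):=\abs{B\setminus I}-x(S)$ is nonnegative on $P(M)$.  For an edge $e=ab$ let $v_e:=\chi^{B-b+a}$.  Then
  \[
    h_I(v_e)=1-\abs{I\cap e},
  \]
  so the pairs $(h_{I_e},v_e)$, $e\in F$, form a fooling set for $P(M)$.
\end{proof}

The next lemma collects two standard constructions.

\begin{lemma}\label{lem:realize}
  Let $G$ have $m$ nodes and $N$ edges.  Then $G$ is the fundamental graph of the basis~$B$
  \begin{enumerate}
  \item[(a)] in a matroid on $A\cup B$ which is representable over a prescribed field; and
  \item[(b)] in a transversal matroid $M$ on $A\cup B$ with $\xc(P(M))\le N+m$.
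  \end{enumerate}
\end{lemma}
\begin{proof}
  For~(a), represent the elements of~$B$ by the unit vectors, and each $a\in A$ by the sum of the unit vectors of its neighbors.

  For~(b), take the transversal matroid of the sets $\{b\}\cup\Gamma(b)$, $b\in B$.  Its bases are exactly the sets obtained from~$B$ by choosing a matching in~$G$ and replacing $b$ by~$a$ for each matching edge~$ab$.  So $G$ is the fundamental graph of~$B$.  Moreover, $P(M)$ is the image of the matching polytope of~$G$ under the map $y\mapsto \chi^B+\sum_{ab}y_{ab}(\chi^{\{a\}}-\chi^{\{b\}})$.  As $G$ is bipartite, that polytope is described by $N$ nonnegativity constraints and $m$ degree constraints.
\end{proof}

Our graphs come from points and lines.  Let $V$ be a vector space over a field of characteristic other than~$2$, and let $X\subseteq V$ be finite.  Let $U_t$, $t\in T$, be finitely many nonzero subspaces, any two of which intersect in $\{0\}$.  By a \textit{point} we always mean an element of~$X$.  A \textit{line of direction~$t$} is a coset $p+U_t$ with $p\in X$, whatever its dimension.  Two distinct points lie on at most one line; if there is one, they are \textit{collinear}.  The \textit{incidence graph} has the points as side~$A$ and the lines as side~$B$, and it has $\abs T\abs X$ edges.

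\begin{definition}[Parallelogram geometry]\label{def:par}
  These data form a \textit{parallelogram geometry} if
  \begin{enumerate}
  \item[(a)] the incidence graph has no $6$-cycle; and
  \item[(b)] whenever $p_1,p_2,p_3,p_4$ are the points of an $8$-cycle, in cyclic order, we have $p_2-p_1=p_3-p_4$.
  \end{enumerate}
\end{definition}

\begin{lemma}[Main Lemma]\label{lem:main}
  The incidence graph of a parallelogram geometry has a fooling set which contains all of its edges.
\end{lemma}

To apply the Main Lemma, we take the directions from a moment curve.  Let $W\ne\{0\}$ be a vector space over a field~$\FF$ of characteristic other than~$2$, let $T\subseteq\FF$ be finite, and let $s\in\{3,4\}$.  Put
\begin{equation}\label{eq:moment}
  V:=W^s,\qquad U_t:=\bigl\{(w,tw,\dots,t^{s-1}w)\bigm| w\in W\bigr\}.
\end{equation}
Since Vandermonde matrices are invertible, the sum of any $s$ or fewer of these subspaces is direct.  We call an $8$-cycle \textit{rainbow} if its four lines have four different directions.

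\begin{lemma}\label{lem:rainbow}
  In the setting~\eqref{eq:moment}, every finite $X\subseteq V$ whose incidence graph has no rainbow $8$-cycle gives a parallelogram geometry.
\end{lemma}
\begin{proof}
  Consider a cycle with points $p_1,\dots,p_c$, indexed cyclically, and let $t_i$ be the direction of the line between $p_i$ and $p_{i+1}$.  The vectors $u_i:=p_{i+1}-p_i\in U_{t_i}$ are nonzero and sum to zero.  Consecutive lines are distinct and share a point, so $t_i\ne t_{i+1}$.

  For $c=3$, this contradicts the directness of the sum of three subspaces.  For $c=4$, the cycle is not rainbow, so $t_1=t_3$ or $t_2=t_4$.  If only one of these equations held, directness would force one of the $u_i$ to vanish.  So both hold, and directness gives $u_1+u_3=0$, as required.
\end{proof}

The first example is a graph of Wenger~\cite{Wenger}; see Conlon~\cite{Conlon} for its description by points and lines.

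\begin{proof}[Proof of Theorem~\ref{thm:lower} from Lemma~\ref{lem:main}]
  Take $W=T=\FF=\FF_q$, $s=4$, and $X=V$.  The sum of four distinct subspaces $U_t$ is direct, so no $8$-cycle is rainbow.  There are $q^4$ points, $q^4$ lines, and $q^5$ incidences.  By Lemmas \ref{lem:rainbow} and~\ref{lem:main}, the incidence graph has a fooling set of size~$q^5$.  Now apply Lemmas \ref{lem:realize} and~\ref{lem:up}.
\end{proof}

In the second example we drop the fourth coordinate.  Rainbow cycles are excluded by putting the first coordinate on a sphere, which is the device Behrend~\cite{Behrend} used to avoid arithmetic progressions.

\begin{proof}[Proof of Theorem~\ref{thm:dense} from Lemma~\ref{lem:main}]
  Fix an integer $d\ge9$ with $6/(d+3)\le\varepsilon$.  Let $k\ge2$ be an integer, $n:=k^d$, and $[n]:=\{1,\dots,n\}$.  The squared Euclidean norm takes at most $dn^2$ values on $[n]^d$.  So some set $Y\subseteq[n]^d$ of size at least $n^{d-2}/d\ge n^{d-3}$ lies on a sphere.  In~\eqref{eq:moment}, take
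  \[
    \FF=\RR,\qquad W=\RR^d,\qquad s=3,\qquad T=[k],\qquad X=Y\times[n]^d\times[n]^d.
  \]

  Suppose that there is a rainbow $8$-cycle.  Let $y_1,\dots,y_4\in Y$ be the first components of its points, and $t_1,\dots,t_4$ the directions, as in the proof of Lemma~\ref{lem:rainbow}.  The vectors $w_i:=y_{i+1}-y_i$ are nonzero, since a nonzero element of $U_t$ has a nonzero first component.  They satisfy
  \begin{equation}\label{eq:vandermonde}
    \sum_{i=1}^4 t_i^{\,j}\,w_i=0\qquad\text{for } j=0,1,2.
  \end{equation}
  The $3\times4$ matrix $(t_i^{\,j})$ has a one-dimensional kernel, so all $w_i$ are multiples of one vector.  Hence $y_1,\dots,y_4$ lie on a straight line in $\RR^d$, which meets the sphere at most twice.  It follows that $y_1=y_3$ and $y_2=y_4$, that is, $w_1=-w_2=w_3=-w_4$.  Now \eqref{eq:vandermonde} says that $t_1+t_3=t_2+t_4$ and $t_1^2+t_3^2=t_2^2+t_4^2$.  This implies $\{t_1,t_3\}=\{t_2,t_4\}$, a contradiction.

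  By Lemmas \ref{lem:rainbow}, \ref{lem:main}, \ref{lem:realize} and~\ref{lem:up}, we obtain a matroid~$M$ of the desired kind with $\fool(P(M))\ge k\abs X$.  Its rank~$r$ is the number of lines, and $m=\abs X+r$.

  It remains to count.  We have $k^{3d^2-3d}\le\abs X\le k^{3d^2}$.  The line of direction~$t$ through $(y,x_1,x_2)$ is determined by the integer vectors $x_1-ty$ and $x_2-t^2y$.  Each coordinate of the first takes at most $(k+1)n\le k^2n$ values, and each coordinate of the second at most $(k^2+1)n\le k^3n$.  Therefore
  \[
    r\le k\cdot k^{5d}n^{2d}\le k^{2d^2+6d}\le\abs X,
  \]
  where the last step uses $d\ge9$.  We conclude that
  \[
    m\ge\abs X\ge r^{(3d-3)/(2d+6)}=r^{3/2-6/(d+3)}
    \qquad\text{and}\qquad
    k\abs X\ge\abs X^{1+1/(3d^2)}\ge (m/2)^{1+1/(3d^2)}.
  \]
  For all large~$k$, this proves the theorem with $\delta:=1/(4d^2)$.
\end{proof}

\subsubsection*{Proof of the Main Lemma.}
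Choose a set $V^+\subset V\setminus\{0\}$ which contains exactly one of $u$ and $-u$ for every $u\ne0$.  Write $p\prec p'$ if $p'-p\in V^+$.  For distinct points, exactly one of $p\prec p'$ and $p'\prec p$ holds.  The relation need not be transitive.

For an edge $e=p\ell$, with $p$ a point on the line~$\ell$, we go one step down from~$p$ along~$\ell$, and then at most one step up along another line:
\begin{align*}
  D_e &:= \bigl\{ x\in X\cap\ell \bigm| x\prec p \bigr\},\\
  Q_e &:= D_e\cup\bigl\{ z\in X\setminus\ell \bigm| \text{some $x\in D_e$ is collinear with $z$ and has $x\prec z$} \bigr\}.
\end{align*}
Let $I_e$ consist of the points in $Q_e$, and of all lines other than~$\ell$ which contain no point of~$Q_e$.  This is a stable set, and it contains neither $p$ nor~$\ell$.  (Stable sets obtained in this way from a subset of a single line are used in \cite[Definition~10]{AFFHM}.)

We have to verify condition~(b) of Definition~\ref{def:graphfool}.  The absence of $6$-cycles will be used in the following form: three distinct, pairwise collinear points lie on one line.

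\begin{lemma}\label{lem:skew}
  Let $e=p\ell$ and $f=p'\ell'$ be edges such that $\ell$ and $\ell'$ have no common point in~$X$.  Then $Q_e\cap\ell'=\emptyset$ or $Q_f\cap\ell=\emptyset$.
\end{lemma}
\begin{proof}
  Suppose that $z\in Q_e\cap\ell'$ and $z'\in Q_f\cap\ell$.  As $z\notin\ell$, there is a point $x\in\ell$, collinear with~$z$, such that $x\prec z$.  Likewise, there is a point $x'\in\ell'$, collinear with~$z'$, such that $x'\prec z'$.  We claim that
  \begin{equation}\label{eq:parallel}
    z-x=x'-z'.
  \end{equation}
  This is clear if both $x=z'$ and $x'=z$.  If $x=z'$ but $x'\ne z$, then $x,z,x'$ are distinct and pairwise collinear.  That puts $x$ on~$\ell'$, which is impossible.  The case $x'=z$, $x\ne z'$ is symmetric.

  In the remaining case, $x,z,x',z'$ are four distinct points.  The line through $x,z$ and the line through $x',z'$ both differ from $\ell$ and from~$\ell'$.  They also differ from each other, since $\ell$ is the only line through $x$ and~$z'$.  So $x,z,x',z'$ are the points of an $8$-cycle, and \eqref{eq:parallel} is condition~(b) of Definition~\ref{def:par}.

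  By~\eqref{eq:parallel}, the two vectors $z-x$ and $z'-x'$ in $V^+$ are negatives of each other, a contradiction.
\end{proof}

\begin{lemma}\label{lem:meet}
  Let $e=p\ell$ be an edge, and let $\ell'\ne\ell$ be a line which has the point $x$ in common with~$\ell$.  If $Q_e\cap\ell'\ne\emptyset$, then $x\prec p$.
\end{lemma}
\begin{proof}
  Let $z\in Q_e\cap\ell'$.  If $z\in\ell$, then $x=z\in D_e$.  Otherwise, $z$ is collinear with some $\tilde x\in D_e$.  If we had $\tilde x\ne x$, then $x,\tilde x,z$ would be distinct and pairwise collinear, which would put $z$ on~$\ell$.  So $x=\tilde x\in D_e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
  Let $e=p\ell$ and $f=p'\ell'$ be distinct edges.  If $\ell=\ell'$, then $p'\in D_e$ or $p\in D_f$, and we are done.  So let $\ell\ne\ell'$.  If $Q_e\cap\ell'=\emptyset$, then $\ell'\in I_e$, and if $Q_f\cap\ell=\emptyset$, then $\ell\in I_f$.

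  Assume that neither intersection is empty.  By Lemma~\ref{lem:skew}, the two lines have a common point~$x$.  Applying Lemma~\ref{lem:meet} to both edges, we get $x\prec p$ and $x\prec p'$.  The first relation says that $x\in D_e$.  The second implies $p'\ne x$, so that $p'\notin\ell$, and it then shows that $p'\in Q_e$.  Hence $I_e$ meets~$f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
We take over two ideas from~\cite{KT1}: to count the zeros in one column of the fooling set matrix, and to use witnesses which no two members of a fooling set can share.  The first idea gives a converse of Lemma~\ref{lem:up}, up to a factor of two.

\begin{lemma}\label{lem:down}
  If $P(M)$ has a fooling set of size $N\ge1$, then some fundamental graph of~$M$ has a fooling set of size at least $(N-1)/2$.
\end{lemma}

The second idea bounds the fooling sets of graphs.

\begin{lemma}\label{lem:graphbound}
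  Every fooling set of a bipartite graph with sides $A$ and $B$ has size at most $\abs A+\abs B+5(\abs A\abs B)^{2/3}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper} from Lemmas \ref{lem:down} and~\ref{lem:graphbound}]
  The sides of a fundamental graph have $m-r$ and $r$ nodes.  So $N=\fool(P(M))$ satisfies $(N-1)/2\le m+5(r(m-r))^{2/3}$.
\end{proof}

For Lemma~\ref{lem:down} we need Brualdi's exchange theorem (\cite{Brualdi}; see \cite[Corollary~39.12a]{Schrijver}): for any two bases $B$ and~$B'$, the fundamental graph of~$B$ contains a perfect matching between $B'\setminus B$ and $B\setminus B'$.  Such exchanges are also used to compute slacks in Aprile's protocols for matroid polytopes~\cite{Aprile}.

\begin{proof}[Proof of Lemma~\ref{lem:down}]
  Let the fooling set consist of the pairs $(h_i,\chi^{B_i})$, $i=1,\dots,N$.  The matrix with entries $h_i(\chi^{B_j})$ has at least $\binom N2$ zeros.  Hence there is a basis~$B$ among the $B_j$ for which the set $Z:=\{i\mid h_i(\chi^B)=0\}$ has at least $(N-1)/2$ elements.  Let $G$ be the fundamental graph of~$B$.

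  For $i\in Z$, write $h_i(x)=\langle c_i,x-\chi^B\rangle$ with $c_i\in\RR^E$.  Every edge $ab$ of~$G$ satisfies
  \begin{equation}\label{eq:monotone}
    c_i(a)-c_i(b)=h_i(\chi^{B-b+a})\ge0.
  \end{equation}
  Let $\mu_j$ be a perfect matching in~$G$ between $B_j\setminus B$ and $B\setminus B_j$.  Then
  \begin{equation}\label{eq:sum}
    h_i(\chi^{B_j})=\sum_{ab\in\mu_j}\bigl(c_i(a)-c_i(b)\bigr).
  \end{equation}
  For $j=i$ the sum is positive, so there is an edge $e_i=a_ib_i\in\mu_i$ with $c_i(a_i)>c_i(b_i)$.  Choose a number $\theta_i$ between these two values which is not an entry of~$c_i$, and let
  \[
    I_i:=\{a\in A\mid c_i(a)<\theta_i\}\cup\{b\in B\mid c_i(b)>\theta_i\}.
  \]
  This set is stable by~\eqref{eq:monotone}, and it is disjoint from~$e_i$.

  Let $i,j\in Z$ be distinct, with $h_i(\chi^{B_j})=0$, say.  All terms in~\eqref{eq:sum} are nonnegative, so $c_i(a_j)=c_i(b_j)$.  This common value is either below or above $\theta_i$, and in both cases $I_i$ meets~$e_j$.  In particular, $e_i\ne e_j$.  So the edges $e_i$ and the sets $I_i$, $i\in Z$, form a fooling set of~$G$ of size~$\abs Z$.
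\end{proof}

We turn to Lemma~\ref{lem:graphbound}.  Fix a fooling set~$F$ of a bipartite graph, with stable sets~$I_e$.

\begin{definition}[Witness]
  A \textit{witness} for an edge $e=ab\in F$ is a pair $(a',b')\in A\times B$ such that $a'\in I_e\cap\Gamma(b)$ and $b'\in I_e\cap\Gamma(a)$.
\end{definition}

For an end $v$ of $e\in F$, let $d(v,e):=\abs{I_e\cap\Gamma(v)}$.  The edge $e=ab$ has exactly $d(a,e)\,d(b,e)$ witnesses.  This number can be zero, but we will see that it is large for most edges of a large fooling set.

\begin{lemma}\label{lem:witness}
  No pair is a witness for two different edges of~$F$.
\end{lemma}
\begin{proof}
  Let $(a',b')$ be a witness for both $e$ and~$f$.  Each end of~$f$ is adjacent to one of $a',b'$, and these two nodes belong to the stable set~$I_e$.  So $I_e\cap f=\emptyset$.  By symmetry $I_f\cap e=\emptyset$, and therefore $e=f$.
\end{proof}

\begin{lemma}\label{lem:star}
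  For every node~$v$ and every real $\sigma\ge0$, at most $2\sigma+1$ edges $e\in F$ at~$v$ have $d(v,e)\le\sigma$.
\end{lemma}
\begin{proof}
  Suppose that there are $j$ such edges, and let $e=\{v,w\}$ and $f=\{v,w'\}$ be two of them.  The node $v$ is in neither $I_e$ nor $I_f$, so $w'\in I_e$ or $w\in I_f$.  Summing over all pairs of these edges gives $\binom j2\le\sum_e d(v,e)\le j\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graphbound}]
  We may assume that both sides are nonempty.  Let $K:=(\abs A\abs B)^{2/3}$.  By Lemma~\ref{lem:star}, at most $2K+\abs A$ edges $e=ab\in F$ have $d(a,e)\le K/\abs A$, and at most $2K+\abs B$ have $d(b,e)\le K/\abs B$.  Every other edge of~$F$ has more than $K^2/(\abs A\abs B)$ witnesses.  There are only $\abs A\abs B$ pairs, so by Lemma~\ref{lem:witness} the number of these edges is at most $(\abs A\abs B)^2/K^2=K$.
\end{proof}

\section{Conclusion and Outlook}
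The linear bound of~\cite{KT1} holds for all matroids which are as dense as the complete graph, and it fails polynomially for matroids in general.  Two gaps remain.  The largest fooling set for a matroid with $m$ elements has size between $\Omega(m^{5/4})$ and $O(m^{4/3})$.  The infimum of the exponents~$\gamma$ for which $m\ge r^\gamma$ guarantees a linear bound lies between $3/2$ and~$2$.  By Lemmas \ref{lem:up}, \ref{lem:realize} and~\ref{lem:down}, both questions are about bipartite graphs only, and their answers do not change if we restrict them to binary or to transversal matroids.

Neither lower bound on the exponents can be raised with a better parallelogram geometry.  Indeed, suppose that an incidence graph of that kind has $m$ nodes, $r$ of them lines, and $N\ge8m$ edges.  Repeatedly deleting points of degree below $N/(2m)$ and lines of degree below $N/(2r)$ removes fewer than~$N$ edges.  In what remains, each line~$\ell$ is the start of $\Omega\bigl((N/m)^2(N/r)^2\bigr)$ paths of length~$4$ which end in a line whose direction differs from that of~$\ell$.  No two of these paths have the same end, because opposite lines of an $8$-cycle have the same direction.  So there are at most $r$ of them, and $N=O(m^{1/2}r^{3/4})$.  It would be interesting to know whether $\fool(P(M))=O(m+m^{1/2}r^{3/4})$ holds for every matroid.  In that case, the exponents $5/4$ and $3/2$ in Theorems \ref{thm:lower} and~\ref{thm:dense} would both be best possible.

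\end{document}
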